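\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\naww}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\pub}{\mathit{pub}}
\newcommand{\last}{\mathit{last}}
\newcommand{\vis}{\mathit{vis}}
\newcommand{\ok}{\mathit{ok}}

\title{A Short Proof of a Corrected Model-Checking Theorem for $A$-cast Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Corrected Model-Checking Theorem for $A$-cast Systems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an $A$-cast system, whatever an agent outside $A$ shows to one member of $A$
after the initial state, it shows to all of them. Belardinelli, Boureanu, Dima
and Malvone state that model checking these systems against ATL, with imperfect
information and perfect recall, is 2-EXPTIME-complete when all coalitions are
subsets of $A$. In that generality the problem is in fact undecidable.

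We give a short proof of a corrected theorem. The problem is 2-EXPTIME-complete
if every coalition in the formula itself satisfies the broadcast condition, as
$A$ and all single agents do, and if nested coalition operators are evaluated at
states rather than at histories. Dropping either proviso gives undecidability.
The upper bound replaces the coalition by one coordinator, and then needs only
the subset construction and a co-B\"uchi game.
\end{abstract}

\section{Introduction}

\subsection*{Verifying Coalitions that Share Data Privately}

Colluding parties in a security protocol start with different secrets and
exchange them over private channels. To verify such a protocol one must decide
what a coalition of differently informed agents can enforce, and this is
undecidable in general~\cite{PR79,DT11}. Belardinelli, Boureanu, Dima and
Malvone~\cite{BBDM} proposed \emph{$A$-cast systems} as a decidable class. The
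members of $A$ may have any initial knowledge and may communicate freely, but
outsiders can address them only all at once. Calling an ATL formula an
\emph{$A$-formula} when its coalitions are subsets of $A$, Theorem~1
of~\cite{BBDM} asserts that checking $A$-formulas on $A$-cast systems is
2-EXPTIME-complete.\footnote{We refer throughout to the arXiv version of April
2022. We have not examined the full text of the later journal version.}

That statement cannot be proved at full strength, because it is false. When $A$
is the set of all agents, every system is $A$-cast and every formula is an
$A$-formula, so the undecidable general problem is a special case.

\emph{In this paper we correct the statement in two places, show that neither
correction can be omitted, and give a short proof of the resulting theorem.}

\section{Context \& Contribution}

\textbf{Context on Semantics.} A nested coalition operator can be evaluated at
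the current state, as in~\cite{AHK02,DT11}, or at the whole history, as
in~\cite{BJP14}. Strategies have perfect recall in both cases, and the two
semantics agree on formulas without nesting. Definition~4 of~\cite{BBDM} is
history-based, whereas the proof of Theorem~1 there opens with a labelling of
states.

\smallskip\noindent
\textbf{Context on the Earlier Proof.} The argument of~\cite{BBDM} builds a game
whose positions abstract common-knowledge classes of histories, by labelled sets
of triples, and translates strategies to and from that game. It treats a
coalition $B\subseteq A$ by asserting that $A$-cast systems are $B$-cast. This
fails, since an agent of $A\setminus B$ may inform members of $B$ privately.

\subsection*{Contribution}

\textbf{I. The Corrected Theorem.} Call a coalition an \emph{audience} if, after
the first state, its members always see the same data of the agents outside it.
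Theorem~\ref{thm:main} gives 2-EXPTIME-completeness for formulas whose
coalitions are audiences: with arbitrary nesting in the state-based semantics,
and without nesting in the history-based one. In an $A$-cast system, $A$ and all
single agents are audiences.

\smallskip\noindent
\textbf{II. The Simplification.} A single coordinator hears the broadcasts and,
in each round, prescribes a joint action for every possible starting state. We
do not build uniformity into her moves. She simply loses if she violates it. A
violation is witnessed by two histories, and a nondeterministic finite automaton
can guess these. Hence no common-knowledge classes are needed, and there is no
abstraction of them to justify.

\smallskip\noindent
\textbf{III. The Limits.} Theorem~\ref{thm:undec} shows undecidability for one
operator whose coalition is a proper subset of $A$, and also for history-based
nesting in which $A$ is the only coalition.

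\smallskip\noindent
\textbf{Structure.} Sections~\ref{sec:atl} and~\ref{sec:vis} fix the logic and
the models. Section~\ref{sec:main} proves the corrected theorem.
Section~\ref{sec:limits} proves the negative results and returns to the security
formula of~\cite{BBDM}. Section~\ref{sec:rel} gives the sources of our
techniques.

\section{Background on ATL with Imperfect Information}\label{sec:atl}

A \emph{concurrent game structure with imperfect information} has a finite set
$Ag$ of agents, a finite set $S$ of states labelled with atoms, and initial
states $S_0\subseteq S$. Each agent $a$ has a finite set $Act_a$ of actions, an
equivalence $\sim_a$ on $S$, and at each state $s$ a non-empty set
$P(s,a)\subseteq Act_a$ of enabled actions, which depends only on the
$\sim_a$-class of $s$. One enabled action per agent determines the next state.
For $B\subseteq Ag$ and $\beta\in Act_B=\prod_{a\in B}Act_a$, we write
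$s\xrightarrow{\beta}t$ if some enabled joint action extending $\beta$ leads
from $s$ to $t$.

A \emph{path} is a sequence of successive states, and a \emph{history}
$h=h_1\dots h_n$ is a finite non-empty path. The relation $\sim_a$ extends
pointwise to histories of equal length.

\begin{definition}[Strategy]
A \emph{strategy} for $a$ maps each history $h$ to an action
$f_a(h)\in P(\last(h),a)$ and is \emph{uniform}: $h\sim_a h'$ implies
$f_a(h)=f_a(h')$. A joint strategy $f=(f_a)_{a\in B}$ \emph{generates} a path
$p$ from $I\subseteq S$ if $p_1\in I$ and
$p_i\xrightarrow{f(p_1\dots p_i)}p_{i+1}$ at every step.
\end{definition}

An \emph{objective} has the form $\mathsf X Z$, $Y\mathsf U Z$ or
$Y\mathsf R Z$, with $Y,Z\subseteq S$, and has its usual meaning on infinite
paths. Coalition $B$ \emph{enforces} an objective from $I$ if, for some joint
strategy, all infinite paths generated from $I$ satisfy it.

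ATL formulas are built from atoms by Boolean connectives and operators
$\naww{B}\psi$, where $\psi$ is $\mathsf X\varphi$,
$\varphi\mathsf U\varphi'$ or $\varphi\mathsf R\varphi'$. The modalities
$\mathsf F$ and $\mathsf G$ are the usual abbreviations. A formula is
\emph{flat} if no coalition operator occurs inside another.

\begin{definition}[Satisfaction]
In the \emph{state-based} semantics, $\naww{B}\psi$ holds at $s$ if $B$ enforces
$\psi$ from $\{s'\mid s'\sim_a s\text{ for some }a\in B\}$. The arguments of
$\psi$ stand for the sets of states where they hold.

In the \emph{history-based} semantics, $\naww{B}\psi$ holds at $h$ if $B$ has a
joint strategy $f$ such that $\psi$ holds from position $|h|$ on every infinite
path that begins with some $h'\sim_a h$, $a\in B$, and obeys $f$ from then on.
The arguments of $\psi$ are evaluated at the prefixes of that path.
\end{definition}

\emph{Model checking} asks whether a formula holds at every state of $S_0$. For
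flat formulas the two semantics give the same answer.\footnote{In Definition~4
of~\cite{BBDM}, the clause for $\mathsf U$ quantifies existentially over
outcomes, and the clause for $\mathsf R$ negates its first argument. We treat
these as misprints and use the standard clauses. Theorem~\ref{thm:undec}(1) uses
only $\mathsf G$ and does not depend on this reading.}

\section{Agents that Control Visibility}\label{sec:vis}

We recall the models used in~\cite{BBDM}.

\begin{definition}[vCGS]
In a \emph{vCGS}, each of finitely many atoms is owned by exactly one agent. A
state gives truth values to all atoms $v$ and all \emph{visibility atoms}
$\vis(v,a)$. Agent $a$ \emph{sees} $v$ when $\vis(v,a)$ is true, and owners
always see their atoms. The \emph{view} of $a$ is the set of atoms she sees
together with their values, and $s\sim_a s'$ means that her views in $s$ and
$s'$ are equal.

The actions of $a$ are guarded commands. A guard is a Boolean formula over atoms
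and the visibility atoms $\vis(\cdot,a)$. A command is enabled if $a$ sees the
atoms of its guard and the guard is true. It assigns constants to some atoms $v$
owned by $a$, and to some $\vis(v,b)$ with $v$ owned by $a$ and $b\neq a$.
Whatever is not assigned keeps its value.
\end{definition}

A vCGS is given by its commands and by a list or Boolean formula describing
$S_0$. The numbers of states and joint actions are therefore at most exponential
in the input size.

In reductions we use variables of finite range, coded by atoms so that every bit
pattern denotes a value. We also specify who is shown each variable. It is
understood that every command assigns all visibility atoms under its owner's
control accordingly, so that the specified pattern holds from the second state
of any path onwards.

\section{Coalitions with Broadcast Inputs}\label{sec:main}

\begin{definition}[$A$-cast, Audience]
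A vCGS is \emph{$A$-cast}~\cite{BBDM} if, for every $c\notin A$ and every atom
$v$ owned by $c$, each command of $c$ assigns one common value to all
$\vis(v,a)$ with $a\in A$.

A coalition $B$ is an \emph{audience} if, in every state that has a predecessor,
each atom owned outside $B$ is seen by all members of $B$ or by none.
\end{definition}

\begin{remark}\label{rem:aud}
If the vCGS is $B$-cast, then $B$ is an audience. A coalition with at most one
member is an audience in every vCGS.
\end{remark}

Fix an audience $B$, a set $I\subseteq S$ and an objective $\psi$. Write
$\approx$ for $\bigcap_{a\in B}\sim_a$. Let $\pub(t)$ consist of the atoms owned
outside $B$ that all members of $B$ see in $t$, with their values, and let
$O=\{\pub(t)\mid t\in S\}$. The \emph{public word} of a history is
$\pub(h)=\pub(h_2)\dots\pub(h_n)$; it omits the first state.

\begin{lemma}\label{lem:step}
Let $s\xrightarrow{\beta}t$ and $s'\xrightarrow{\beta'}t'$.
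\begin{enumerate}
\item If $t\sim_a t'$ for some $a\in B$, then $\pub(t)=\pub(t')$.
\item If $s\approx s'$, $\beta=\beta'$ and $\pub(t)=\pub(t')$, then
$t\approx t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $B$ is an audience, each member's view of the atoms owned outside $B$ is
$\pub(t)$ in $t$ and $\pub(t')$ in $t'$. This proves (1), and for (2) it leaves
the atoms $v$ owned inside $B$. The states $s$ and $s'$ agree on $v$, which its
owner sees, and on $\vis(v,a)$ for all $a\in B$. The owner executes the same
command in both, so $t$ and $t'$ agree on these as well. \qed
\end{proof}

\noindent\textbf{The Coordinator.}
A \emph{prescription} is a map $\delta\colon I\to Act_B$, and $D$ denotes the
set of prescriptions. A \emph{plan} is any map $g\colon O^*\to D$. After a
history $h$ that starts in $I$, the plan plays
\[
  g[h]=g(\pub(h))(h_1).
\]
It thereby generates paths from $I$, just as a joint strategy does. A
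\emph{conflict} of $g$ consists of an agent $a\in B$ and generated histories
$h\sim_a h'$, possibly equal, with the same public word, such that
\[
  g[h]_a\neq g[h']_a \qquad\text{or}\qquad g[h]_a\notin P(\last(h),a).
\]

\begin{lemma}\label{lem:plan}
Coalition $B$ enforces $\psi$ from $I$ iff there is a plan without conflicts all
of whose generated infinite paths satisfy $\psi$.
\end{lemma}

\begin{proof}
If a joint strategy and a plan agree on all histories generated by one of them,
then they generate the same paths, by induction on length. So it suffices to
convert each into the other in this sense.

Let $f$ be a joint strategy. Two generated histories with the same first state
and the same public word are $\approx$-related. Indeed, if their prefixes of
length $i$ are, then $f$ chooses the same joint action after both, and
Lemma~\ref{lem:step}(2) gives the claim for length $i+1$. So, on generated
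histories, $f(h)$ depends only on $\pub(h)$ and $h_1$. Put
$g(\pub(h))(h_1)=f(h)$ for these $h$, and complete $g$ arbitrarily. This plan
has no conflict, because $f$ is uniform and plays enabled actions.

Conversely, let $g$ have no conflict and let $a\in B$. If a history $k$
satisfies $k\sim_a h$ for some generated $h$, put $f_a(k)=g[h]_a$. Any two such
$h$ have the same public word by Lemma~\ref{lem:step}(1), so this action is well
defined and enabled. For all other $k$, let $f_a(k)$ be the first enabled action
in a fixed order. Then $f_a$ is a strategy, and $(f_a)_{a\in B}$ agrees with $g$
on the histories generated by $g$. \qed
\end{proof}

\noindent\textbf{Bad Words.}
A plan $g$ and a sequence $o_1o_2\ldots\in O^\omega$ determine a \emph{play}
$(\delta_1,o_1)(\delta_2,o_2)\dots$, where $\delta_i=g(o_1\dots o_{i-1})$. A
history $h$ of length $n+1$ \emph{matches} a word
$w=(\delta_1,o_1)\dots(\delta_n,o_n)$ over $D\times O$ if
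\[
  h_1\in I,\qquad h_i\xrightarrow{\delta_i(h_1)}h_{i+1}
  \quad\text{and}\quad \pub(h_{i+1})=o_i\qquad(1\le i\le n).
\]
When $w$ is a prefix of a play of $g$, the matching histories are exactly those
generated by $g$ with public word $o_1\dots o_n$.

Say that a history $h$ \emph{fails} $\psi$ in the following cases:
\begin{itemize}
\item $\psi=\mathsf XZ$: $|h|\ge2$ and $h_2\notin Z$;
\item $\psi=Y\mathsf UZ$: there is no $j\le|h|$ with $h_j\in Z$ and
$h_1,\dots,h_{j-1}\in Y$;
\item $\psi=Y\mathsf RZ$: there is some $j\le|h|$ with $h_j\notin Z$ and
$h_1,\dots,h_{j-1}\notin Y$.
\end{itemize}
In each case a deterministic automaton with at most four states recognises the
failing histories. The word $w$ is \emph{bad} if at least one of the following
holds.
\begin{description}
\item[(B1)] For some $i<n$, $a\in B$ and histories $h\sim_a h'$ matching the
first $i$ letters of $w$, the action $\delta_{i+1}(h_1)_a$ differs from
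$\delta_{i+1}(h'_1)_a$ or is not in $P(\last(h),a)$.
\item[(B2)] Some history matching $w$ fails $\psi$.
\end{description}

\begin{lemma}\label{lem:bad}
A plan $g$ has no conflict and all its generated infinite paths satisfy $\psi$
iff every play of $g$ has only finitely many bad prefixes.
\end{lemma}

\begin{proof}
The plan has a conflict iff (B1) holds for a prefix of one of its plays, and
then it holds for all longer prefixes. So assume that $g$ has no conflict. Only
(B2) can then occur.

If a generated infinite path violates $\psi$, all its sufficiently long prefixes
fail $\psi$. The play along its public word then has infinitely many bad
prefixes.

Now suppose that all generated infinite paths satisfy $\psi$. It suffices to
show that only finitely many generated histories fail $\psi$. For $\mathsf X$
and $\mathsf R$ none does: the prescribed actions are enabled, so such a history
would extend to a generated infinite path, which would violate $\psi$. For
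$\mathsf U$, the failing generated histories are closed under non-empty
prefixes. If there were infinitely many, K\"onig's lemma would give a generated
infinite path all of whose prefixes fail, and this path would violate $\psi$.
\qed
\end{proof}

We use two standard facts. First, the winner of a finite two-player game of
perfect information, in which one player must visit a given set of positions
only finitely often (a \emph{co-B\"uchi game}), is computable in polynomial
time~\cite{GTW02}. Second, alternating exponential space equals
2-EXPTIME~\cite{CKS81}.

\begin{theorem}\label{thm:main}
In the state-based semantics, model checking a vCGS against an ATL formula all
of whose coalitions are audiences is 2-EXPTIME-complete. In the history-based
semantics, the same holds for flat formulas. Hardness holds already for
$\{a\}$-cast vCGS and formulas $\naww{a}\mathsf G\varphi$ with $\varphi$
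Boolean.
\end{theorem}

\begin{proof}
\emph{Upper bound.} A nondeterministic finite automaton recognises the bad words
by guessing the histories in (B1) or (B2) state by state. To check that a
history matches, it need only store its first and its current state. For (B1) it
stores $a$ and two such pairs, keeps the two current states $\sim_a$-related,
and enters an accepting sink on reading an offending prescription. For (B2) it
stores one pair and runs the four-state automaton for failure. This takes
$r\le|B||S|^4+4|S|^2+1$ states.

Determinise by the subset construction, and play the following game on the
result. In each round the coordinator picks $\delta\in D$, her opponent picks
$o\in O$, and the automaton reads $(\delta,o)$. The coordinator wins if
accepting states occur only finitely often. Her strategies are the plans, so by
Lemmas~\ref{lem:plan} and~\ref{lem:bad} she wins iff $B$ enforces $\psi$ from
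$I$. This is a co-B\"uchi game of size polynomial in $2^r$, $|D|=|Act_B|^{|I|}$
and $|O|\le|S|$. It is thus built and solved in doubly exponential time.

For a whole formula, compute the set of states satisfying each subformula,
innermost first. This needs one game per coalition operator and state, so the
total time is still doubly exponential.

\smallskip
\emph{Lower bound.} We use Reif's device of a secretly monitored tape
cell~\cite{Reif84}. Given an instance of a problem in 2-EXPTIME, we can compute
in polynomial time a number $m\geq1$, in unary, and an alternating machine
$\mathcal M$ that accepts the blank tape iff the instance is positive. The
machine starts at cell $0$, stays within cells $0,\dots,2^m-1$, and halts on
every branch, in state $\mathit{accept}$ or $\mathit{reject}$. For each
non-halting control state and each symbol it has two transitions, numbered $0$
and $1$.

There are two agents. At every step, $a$ freely sets a tape symbol $y$ and a bit
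$i$, both shown to $e$. Agent $e$ owns, and shows to $a$, a program counter, the
control state $q$, the $m$-bit head position $k$, and the number of the last
transition taken. She also owns an $m$-bit address $j$ and a symbol $c$, both
hidden from $a$. In her first $m$ steps she chooses the bits of $j$ and makes
$c$ blank. Then, while $q$ is not halting, she alternates a waiting step, in
which $a$ can update $(y,i)$, with the following move.
\begin{itemize}
\item If $k=j$ and $y\neq c$, set $q:=\mathit{reject}$.
\item Otherwise take a transition for $(q,y)$: number $i$ if $q$ is existential,
and either one if $q$ is universal. Record its number, update $q$ and $k$
(modulo $2^m$), and store the written symbol in $c$ if the head was at $j$.
\end{itemize}
Agent $e$ may also idle, so that she always has an enabled command. The test
$k=j$ is a guard of size $O(m)$, and $k\pm1$ needs one command per carry length.
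So we obtain an $\{a\}$-cast vCGS of polynomial size. Its single initial state
$s_0$ has the visibility just described and the initial values of the program
counter, $q$ and $k$. Every state $\sim_a s_0$ shares these three values. We
claim that $\naww{a}\mathsf G(q\neq\mathit{reject})$ holds iff $\mathcal M$
accepts.

If $\mathcal M$ accepts, then $a$ wins by always reporting the scanned symbol
truthfully and making accepting choices. Conversely, fix a winning strategy and
consider the paths it generates from $s_0$ on which $e$ does not idle before $q$
halts. Suppose that on one of them $e$ reads a false report, and let $k_0$ be
the head position at the first one. Let $e$ instead choose $j=k_0$ and make the
same universal choices. The earlier reports are true and trigger no rejection,
so $a$ has the same views and makes the same false report. Now $c$ is the true
content of cell $k_0$, so $e$ rejects, a contradiction. Hence these paths are
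genuine computations. For any fixed $j$ they cover all universal choices, and
none rejects. So $\mathcal M$ accepts. \qed
\end{proof}

\begin{remark}
By Remark~\ref{rem:aud}, the statement of~\cite{BBDM} holds in the state-based
semantics in each of three cases: when $|A|\le2$; when every coalition is $A$ or
a single agent; and when the system is $B$-cast for every coalition $B$ in the
formula, which is what the proof in~\cite{BBDM} takes for granted.
\end{remark}

\section{Limits of Coalition Broadcast}\label{sec:limits}

One construction shows that both restrictions in Theorem~\ref{thm:main} are
needed. Each part of the next result contradicts Theorem~1 of~\cite{BBDM}.

\begin{theorem}\label{thm:undec}
Model checking $A$-cast vCGS is undecidable
\begin{enumerate}
\item in either semantics, for $|A|=3$ and formulas $\naww{B}\mathsf G\,\ok$
with $B\subset A$;
\item in the history-based semantics, for $|A|=4$ and formulas
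$\naww{A}\mathsf F\neg\naww{A}\mathsf X\,\ok$.
\end{enumerate}
Here $\ok$ stands for a Boolean formula.
\end{theorem}

\begin{proof}
Let $T$ be a finite non-empty set of tiles, with adjacency relations
$C_{(1,0)},C_{(0,1)}\subseteq T^2$. Let $C_{(0,0)}$ be equality,
$C_\infty=T^2$ and $\Delta=\{(0,0),(1,0),(0,1)\}$. A \emph{tiling} of a subset
of $\mathbb N^2$ is a map $\lambda$ from it to $T$ with
$(\lambda(u),\lambda(u'))\in C_{u'-u}$ whenever $u'-u\in\Delta$. It is
undecidable whether $\mathbb N^2$ has a tiling~\cite{Berger66}. By K\"onig's
lemma, it has one iff every square $\{0,\dots,n\}^2$ does.

Take four agents $a,b,e,z$. At every step $a$ and $b$ freely set their tiles
$t_a,t_b\in T$. Agent $e$ owns $x_a,x_b\in\{0,1\}^2$ and
$d\in\Delta\cup\{\infty\}$. At every step she sets $x_a$ and $x_b$ freely and
replaces $d$ by $d+x_b-x_a$, computed from the old values. If $d=\infty$, or if
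the result is not in $\Delta$, the new value is $\infty$. She shows $x_a$ to $a$
and $x_b$ to $b$, and nothing else is shown to anyone. Agent $z$ owns nothing
and always idles. The system is $A$-cast both for $A=\{a,b,e\}$ and for
$A=\{a,b,e,z\}$. Let $\ok$ express $(t_a,t_b)\in C_d$.

In the single initial state $s_0$, everyone sees everything,
$x_a=x_b=d=(0,0)$ and $t_a=t_b$. Call a state \emph{clean} if its variables have
the same values as in $s_0$. Clean states satisfy $\ok$, and every state that
some agent cannot distinguish from $s_0$ is clean. We prove two claims.

\smallskip
\emph{(i) If $\mathbb N^2$ has a tiling $\lambda$, then $a$ and $b$ have
strategies that make $\ok$ true in the next state after every history with a
clean first state.}

Let $u_a$ and $u_b$ be the sums of the values of $x_a$ and of $x_b$ along the
history, from its second state on. Agent $a$ plays $\lambda(u_a)$ and agent $b$
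plays $\lambda(u_b)$; these choices are uniform. In the next state $d$ is
$\infty$ or $u_b-u_a$, so $\ok$ holds.

\smallskip
\emph{(ii) Let $s$ be clean. If every history of length $n+1$ generated by
$(f_a,f_b)$ from $s$ has a generated one-step extension ending in $\ok$, then
$\{0,\dots,n\}^2$ has a tiling.}

For $u=(u_1,u_2)$ in the square, let $w_u$ be the word of length $n$ over
$\{0,1\}^2$ whose $i$-th track is $1^{u_i}0^{n-u_i}$. Let $e$ write $w_u$ into
$x_a$ and $w_{u'}$ into $x_b$, letter by letter. The views of $a$ depend only on
$u$, so her next tile is some $\lambda_a(u)$. Likewise, the next tile of $b$ is
some $\lambda_b(u')$. If $u'-u\in\Delta$, then $d$ stays in $\{(0,0),u'-u\}$ and
equals $u'-u$ in state $n+2$. Hence
$(\lambda_a(u),\lambda_b(u'))\in C_{u'-u}$. The case $u'=u$ gives
$\lambda_a=\lambda_b$, so this map is a tiling.

\smallskip
By (i) and (ii), $\naww{a,b}\mathsf G\,\ok$ holds at $s_0$ iff $\mathbb N^2$ has
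a tiling. This proves (1).

For (2), let $A=\{a,b,e,z\}$ and $\theta=\naww{A}\mathsf X\,\ok$. If a tiling
exists, then by (i) $\theta$ holds at every history starting in $s_0$, so
$\naww{A}\mathsf F\neg\theta$ is false at $s_0$. Otherwise some square
$\{0,\dots,n\}^2$ has no tiling. Let $h$ be any history of length $n+1$ with a
clean first state $s$. Agent $z$ cannot distinguish $h$ from any other history
of that length starting in $s$. A joint strategy witnessing $\theta$ at $h$
would therefore satisfy the hypothesis of (ii). So $\theta$ is false at every
such $h$, and $\naww{A}\mathsf F\neg\theta$ is true at $s_0$. \qed
\end{proof}

\noindent\textbf{The Terrorist-Fraud Formula.}
The case study of~\cite{BBDM} has $|A|=2$, so in the state-based semantics its
formula falls under Theorem~\ref{thm:main}. That formula nests a single-agent
operator inside $\naww{A}\mathsf F$. This shape remains decidable in the
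history-based semantics, although we obtain only a weaker time bound.

\begin{proposition}\label{prop:tf}
In the history-based semantics, model checking is in 3-EXPTIME for formulas
$\naww{B}\psi$ such that $B$ is an audience and the arguments of $\psi$ are flat
formulas whose coalitions are single agents.
\end{proposition}

\begin{proof}
Let $K_a(h)=\{\last(h')\mid h'\sim_a h\}$. Agent $a$ has the same views along
all these $h'$, so her strategies for continuing them are just her strategies
from $K_a(h)$. Thus a flat formula $\naww{a}\chi$ holds at $h$ iff $\{a\}$
enforces $\chi$ from $K_a(h)$, which the game of Theorem~\ref{thm:main} decides.
Moreover, $K_a(ht)$ consists of the successors $t'\sim_a t$ of states in
$K_a(h)$. A deterministic automaton with $O(2^{|Ag||S|})$ states can therefore
evaluate the arguments of $\psi$ at each prefix, and so recognise the histories
that fail $\psi$. Use it in place of the four-state automaton. The proofs of
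Lemmas~\ref{lem:plan} and~\ref{lem:bad} are unchanged, and the game grows by one
exponential. \qed
\end{proof}

\section{Related Work and Conclusions}\label{sec:rel}

The closest work is~\cite{BBDM}, which introduced \textbf{$A$-cast systems}. Its
Lemma~1, which extends an observation on broadcast environments~\cite{MW05},
contains the insight that under a fixed strategy the members' knowledge differs
only through the initial state. The first half of our Lemma~\ref{lem:plan}
reproves this, with equality of public words in place of common knowledge.
Public actions also give decidability in~\cite{BLMR17,MPS19}, and a general
knowledge-tracking construction for teams is given in~\cite{BKP11}.

The \textbf{coordinator} and her prescriptions come from the common-information
approach to decentralised control of Nayyar, Mahajan and
Teneketzis~\cite{NMT13}. There a prescription maps an agent's own private data
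to her action. Ours takes as argument the starting state, which no agent need
know. This keeps the set of prescriptions finite despite unlimited private
messages within the coalition, at the price of having to check uniformity.

Checking \textbf{pairs of runs} with a product automaton is familiar from
diagnosability~\cite{JHCK01}, and distributed architectures are expressed by
conditions on pairs of traces in~\cite{FHLST18}. The use of the subset
construction for imperfect information goes back to Reif~\cite{Reif84}, as does
the idea of our lower bound. In~\cite{BBDM} the lower bound is instead imported
from~\cite{GPW16}.

Our \textbf{undecidability} proof follows the classical pattern of questioning
two separated agents~\cite{PR79,PR90,DT11}. Theorem~\ref{thm:undec}(1) is
essentially that known result, recast for vCGS. Part (2) adds a blind agent, so
that a nested operator ranges over all histories of the current length from a
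given state.

To conclude, model checking is 2-EXPTIME-complete when all coalitions are
audiences and nesting is state-based, and it becomes undecidable when either
condition is dropped. We have not classified history-based nesting for
$|A|\le3$ when all coalitions are audiences, nor do we claim that the bound in
Proposition~\ref{prop:tf} is tight.

\end{document}
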